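\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Mem}{\mathrm{Mem}}
\newcommand{\eps}{\varepsilon}

\title{On the Memory Cost of\\ Adaptive and Dynamic Regret Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard way to obtain small regret on every time interval $I$ is to run several learners side by side. Lu and Hazan showed that $O(\log\log T/\eps)$ learners give regret $\tilde O(|I|^{(1+\eps)/2})$, and asked whether a different technique can do better. We show that in terms of memory no technique can.

For linear losses on the $d$-dimensional cube, we determine the memory needed for any bound $R(|I|)$ on the expected regret, with the leading constant and up to a $T^{o(1)}$ rescaling of $R$. It is $d$ bits times the number of points needed to pierce the intervals $[n/R(n),R(n)]$. The lower bound is unconditional and holds for all randomized algorithms. Near-optimal static regret takes one bit per coordinate, the rate of Lu and Hazan takes $\Theta(\log\log T/\eps)$ bits, and regret $\tilde O(\sqrt{|I|})$ takes $\Omega(\log T/\log\log T)$ bits. In contrast, one bit per coordinate suffices for near-optimal dynamic regret, simultaneously for all path lengths.
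\end{abstract}

\section{Introduction}

In online convex optimization a player picks points $x_1,\dots,x_T$ and suffers convex losses $f_t(x_t)$. Static regret compares her total loss with that of the best fixed point. Two stronger measures are used when the environment changes. Adaptive regret \cite{HS09,DGS15} asks for a bound, on every interval $I$, on
$$\mathrm{Regret}(I)=\sum_{t\in I}f_t(x_t)-\min_u\sum_{t\in I}f_t(u).$$
Dynamic regret \cite{Z03} compares the player with a moving sequence $u_1,\dots,u_T$, and is bounded in terms of the path length $P$ of that sequence.

The standard algorithms for both measures combine $\Theta(\log T)$ base learners, one per time scale \cite{HS09,DGS15,JOWW17,ZLZ18}. Lu and Hazan \cite{LH22} reduced this number to $O(\log\log T/\eps)$, at the price of adaptive regret $\tilde O(|I|^{(1+\eps)/2})$. They showed that the recursion in their analysis cannot give more, and asked whether other techniques can.

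The overhead has two parts, time and memory. Time can be amortized: updating once every $\log T$ rounds costs only logarithmic factors in the regret \cite[Appendix K]{JC22}. This does nothing for memory, since all the learners must still be stored. A lower bound on memory has to deal with algorithms that compress their learners, share state among them, or use no base learners at all.

\bigskip
\noindent\fbox{\begin{minipage}{\dimexpr\textwidth-2\fboxsep-2\fboxrule\relax}
\centering
Do adaptive and dynamic regret inherently require more memory than static regret?\\ If so, how much more?
\end{minipage}}
\bigskip

We answer this for online linear optimization on the cube. Adaptive regret requires more memory, by a factor that we compute for every regret bound. Dynamic regret does not. To our knowledge, this is the first unconditional separation between the resources needed for static and adaptive regret.

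\subsection{Summary of Results}

Let $R$ be any function with $R(n)\ge\sqrt n$. Let $\Mem(R)$ be the least number of bits with which a randomized algorithm on the $d$-dimensional cube guarantees $\E\,\mathrm{Regret}(I)\le R(|I|)$ for all $I\subseteq[T]$. Section~\ref{s:setting} specifies the model.

Gradient descent with step size $1/\sigma$ has regret $O(\sigma+n/\sigma)$ on intervals of length $n$. It therefore meets the target at length $n$, up to a constant, when $n/R(n)\le\sigma\le R(n)$. Define
$$\kappa(R)=\min\Big\{|\Sigma|:\ \Sigma\subset\mathbb R\text{ meets }[\,n/R(n),\,R(n)\,]\text{ for every integer }n\le T\text{ with }R(n)<n\Big\}.$$
Our main theorem says that it is necessary and sufficient to store $\kappa(R)$ vertices of the cube. Write $H$ for the binary entropy, and let $\Xi=\exp(C(\log\log T)^2)$ for a large absolute constant $C$.

\begin{theorem}\label{t:main}
For every $d$, every sufficiently large $T$ and every $R$ with $R(n)\ge\sqrt n$:
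\begin{enumerate}
\item[(i)] $\Mem(R)\ge(1-H(\delta)-\delta)\,d\,\kappa(8R/\delta^2)$ for all $\delta\in(0,1/4]$;
\item[(ii)] $\Mem(\Xi R)\le(1+O(1/\log T))\,d\,\kappa(R)+O(\log^9T)$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{c:rates}
Let $T\to\infty$ and $d\ge\log^{10}T$.
\begin{enumerate}
\item[(a)] $\Mem(\Xi\sqrt T)=(1+o(1))\,d$.
\item[(b)] For fixed $\eps\in(0,1)$ and $\Xi\le\rho\le\exp((\log T)^{o(1)})$,
$$\Mem\big(\rho\, n^{(1+\eps)/2}\big)=(1+o(1))\,d\,\frac{\ln\ln T}{\ln\frac{1+\eps}{1-\eps}}.$$
\item[(c)] For $\Xi^{\omega(1)}\le\rho\le T^{o(1)}$, $\ \Mem(\rho\sqrt n)=(1+o(1))\,d\,\dfrac{\ln T}{4\ln\rho}$.
\item[(d)] Fix an integer $k\ge0$ and $c\in(k,k+1)$. The smallest $\rho$ with $\Mem(\rho\sqrt n)\le cd$ is $T^{\frac1{4k+2}+o(1)}$.
\end{enumerate}
The lower bounds in (b) and (c) also hold for all smaller $\rho\to\infty$.
\end{corollary}

Parts (a) and (b) show that the trade-off of \cite{LH22} is optimal in memory. Any general method that upgrades static regret to their rate, black-box or not, must multiply the memory by $\Omega(\log\log T/\eps)$. Part (d) shows that the trade-off is a staircase: a fraction of an additional vertex does not improve the exponent.

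Dynamic regret is often derived from adaptive regret, but it turns out to be cheaper.

\begin{theorem}\label{t:dyn}
There is an algorithm with $(1+O(1/\log T))\,d+O(\log^9T)$ bits whose expected dynamic regret is at most $\Xi\sqrt{T(1+P)}$ against every comparator sequence. It does not need to know $P$.
\end{theorem}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|c|}
\hline
Guarantee & Base learners in prior work & Bits per coordinate (this paper)\\
\hline
Static, $\sqrt T$ & $1$ \cite{Z03} & $1$\\
\hline
Dynamic, $\sqrt{T(1+P)}$ for all $P$ & $O(\log T)$ \cite{ZLZ18} & $1$\\
\hline
Adaptive, $|I|^{(1+\eps)/2}$ & $O(\log\log T/\eps)$ \cite{LH22} & $\ln\ln T/\ln\frac{1+\eps}{1-\eps}$\\
\hline
Adaptive, $O(\sqrt{|I|\log T})$ & $O(\log T)$ \cite{JOWW17} & at least $\ln T/(2\ln\ln T)$\\
\hline
\end{tabular}
\caption{Memory on the cube, up to factors $1+o(1)$. The first three rows allow a factor $\Xi$ in the regret.}
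\end{table}

\paragraph{Scope.}
The lower bound concerns memory, not running time. The upper bounds are for linear losses on the cube and an oblivious adversary. They hold in expectation, and their factor $\Xi$ is slightly larger than polylogarithmic. We use the cube because a vertex takes $d$ bits whatever $T$ is. For losses such as $\|x-u\|$, even static regret needs $\Omega(d\log T)$ bits to write down $u$, so we claim no separation for the class of all convex losses.

\subsection{Related Works}

\paragraph{Efficiency of adaptive and dynamic regret.}
The closest work is \cite{LH22}. Gy\"orgy, Linder and Lugosi \cite{GLL12} gave an earlier trade-off between regret and the number of learners. Zhao et al.\ \cite{ZXZZ25} reduced the number of projections per round to one. The relation between interval, switching and dynamic regret is studied in \cite{WZZ26,WYY26}.

\paragraph{Online learning with bounded memory.}
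Finite-memory testing and prediction of a single sequence are studied in \cite{HC70,MF04}. For the experts problem, memory sublinear in the number of experts is studied in \cite{SWXZ22,PZ23,PR23}, and Braverman et al.\ \cite{BGWWZ26} obtain interval regret with polylogarithmic memory. Computing the majorities of many coins at once needs logarithmically many bits per coin \cite{BGW20}. Our algorithms avoid this cost by letting coordinates share counters, at a small loss in regret.

\paragraph{Techniques.}
Hiding independent information at many time scales is familiar from sliding-window lower bounds \cite{DGIM02}. The difficulty with regret is that a player may forget one scale and make up for it with gains at another. In the upper bound, we chain time scales as in \cite{KP11,DM19}. Lemma~\ref{l:prod} combines the Prod variant of \cite{EKMW08,SNL14} with fixed share \cite{HW98}. Switching with probability proportional to the loss is in the spirit of memoryless online algorithms \cite{RS94}.

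\subsection{Paper Outline}
Section~\ref{s:setting} fixes the model. Section~\ref{s:one} handles one time scale with one bit per coordinate. Section~\ref{s:many} combines scales and proves Theorem~\ref{t:main}(ii). Section~\ref{s:lower}, which can be read independently, proves Theorem~\ref{t:main}(i). Section~\ref{s:dyn} proves Theorem~\ref{t:dyn}. Lemma~\ref{l:prod} and Corollary~\ref{c:rates} are proved in the appendix.

\section{Setting}\label{s:setting}

The domain is $[-1,1]^d$ and the losses are $f_t(x)=-\frac1d\langle g_t,x\rangle$ with $g_t\in[-1,1]^d$. The diameter times the Lipschitz constant is thus at most $2$. We call $-f_t$ the gain. The sequence $g_1,\dots,g_T$ is fixed in advance, and $g_t$ is revealed after $x_t$ is played. The dynamic regret against $u_1,\dots,u_T$ is $\sum_t(f_t(x_t)-f_t(u_t))$, and the path length is $P=\frac1d\sum_t\|u_{t+1}-u_t\|_1$.

\begin{definition}
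An \emph{$S$-bit algorithm} has states $M_t\in\{0,1\}^S$ and a random tape $\omega$ independent of the input. The point $x_t$ is a function of $(t,M_t,\omega)$, and $M_{t+1}$ is a function of $(t,M_t,g_t,\omega)$.
\end{definition}

The lower bound allows arbitrary such functions. Our algorithms are efficient and use only fresh coin flips. Any random value they reuse is counted in their memory.

\paragraph{Conventions for the upper bounds.}
Our algorithms first round each entry of $g_t$ to $\pm1$, independently and without bias. This preserves the expected gains of the player and of any fixed comparator, so we may assume $g_t\in\{\pm1\}^d$. Regret is an average over coordinates. We therefore usually fix one coordinate, treat $g_t$ as a scalar, and write $g(J)=\sum_{t\in J}g_t$.

Let $L=\lceil\log_2T\rceil$. A \emph{block} is a dyadic interval $\{i2^j+1,\dots,(i+1)2^j\}\subseteq[T]$. Every interval is the disjoint union of its maximal blocks, and there are at most $2L$ of them. We use the parameters
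$$q=L^4,\qquad Q=16qL,\qquad \Lambda=\lceil\log_{3/2}L^3\rceil,\qquad \chi=16LQ^\Lambda,\qquad \psi=6L\chi .$$
All of them are at most $\exp(O((\log\log T)^2))$.

\section{A One-Bit Algorithm for a Single Time Scale}\label{s:one}

Fix an integer scale $\sigma\le T$, an interval of at most $\sigma^2$ rounds called the \emph{epoch}, and a \emph{default} sign $y$. We want regret about $\sigma$ on every sub-interval, and almost no regret to the default on prefixes. One benchmark expresses both goals.

A \emph{plan} on a sub-interval $I$ of the epoch is a partition of $I$ into intervals, called segments, with a sign to be played on each. A segment is \emph{free} if it starts at the first round of the epoch and has sign $y$. All other segments are \emph{charged}. Let
$$W_I(c)=\max_{\text{plans on }I}\big(\text{gain of the plan}-c\cdot\text{number of charged segments}\big).$$
With $O(L)$ bits per coordinate this benchmark is easy to match. The following lemma also allows a varying default, which we need later.

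\begin{lemma}\label{l:prod}
Suppose a default $y_t\in[-1,1]$ is announced before each round of the epoch. There is a deterministic $O(L)$-bit learner, called \emph{Prod}, whose regret on any sub-interval to each of $+1$, $-1$ and $(y_t)$ is at most $16L\sigma$. Its regret to $(y_t)$ on any prefix is at most $1/T$.
\end{lemma}

Most coordinates will instead run a \emph{relay}, which stores one sign $z$ and flips it when a sample of the input shows enough movement against $z$. For an integer amplitude $a\ge1$ and a sequence $h_t\in\{\pm1\}$, let
$$V_a(h,J)=\max\Big\{\sum_i\big(h(J_i)-a\big):\ J_1,J_2,\dots\subseteq J\text{ disjoint intervals}\Big\},$$
where the empty family is allowed. A dyadic version of this quantity can be sampled. Set $\Phi(B)=e(B)=0$ for singletons, and for a block $B$ with halves $B_1,B_2$ set
$$\Phi(B)=\max\{\Phi(B_1)+\Phi(B_2),\ h(B)-a\},\qquad e(B)=\Phi(B)-\Phi(B_1)-\Phi(B_2).$$
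Then $\Phi(B)=\sum_{B'\subseteq B}e(B')$ and $h(B)-a\le\Phi(B)\le V_a(h,B)$. Applying the first inequality to the halves gives $0\le e(B)\le a$. Summing over the maximal blocks of an interval $J$ gives
\begin{equation}\label{e:sandwich}
h(J)-2aL\ \le\ \sum_{B\subseteq J}e(B)\ \le\ V_a(h,J).
\end{equation}
The value $e(B)$ depends only on the input inside $B$. It can be computed in one pass with $O(L^2)$ bits, by keeping a stack of pairs $(h(B'),\Phi(B'))$.

\begin{algorithm}[ht]
\caption{Relay with amplitude $a$ and default $y$}\label{a:relay}
\begin{algorithmic}[1]
\STATE Set $z=y$. No block is marked.
\FOR{each round $t$ of the epoch}
\STATE Mark each block of length at least $2$ that starts at $t$, independently with probability $1/q$.
\STATE Play $z$ and observe $g_t$.
\STATE Each marked block $B$ that ends at $t$ \emph{fires} independently with probability $e(B)/a$, where $h=-zg$.
\STATE If some block fires, set $z=-z$ and unmark all blocks.
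\ENDFOR
\end{algorithmic}
\end{algorithm}

A relay needs counters only for marked blocks, which are rare. A single relay does not have small regret, because the adversary can provoke useless flips. However, a movement large enough to fool one relay is profitable for relays of much smaller amplitude. A geometric mixture makes these effects cancel.

Let $a_i=16L\sigma Q^{i-1}$, so that $a_{\Lambda+1}=\chi\sigma$. Draw a \emph{mode} $i\in\{0,\dots,\Lambda\}$ with probabilities
$$\pi_0=(2/3)^\Lambda\le L^{-3},\qquad \pi_i=\tfrac13(2/3)^{\Lambda-i}\quad(1\le i\le\Lambda).$$
In mode $0$ run Prod. In mode $i\ge1$ run the relay with amplitude $a_i$.

\begin{theorem}\label{t:one}
On every sub-interval $I$ of the epoch, the expected gain of this mixture is at least $W_I(\chi\sigma)-1/T$.
\end{theorem}

With $\sigma=\lceil\sqrt T\rceil$, this already gives static regret $O(\chi\sqrt T)$.

\subsection{Proof of Theorem \ref{t:one}}

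Consider a relay with amplitude $a$, and put $A=qa$. A \emph{run} is a maximal interval of the epoch on which its sign is constant. The first lemma says that a run ends neither too early nor too late.

\begin{lemma}\label{l:run}
Fix rounds $s\le t$ of the epoch. Condition on a history after which a run with sign $z$ starts at $s$, and let $h=-zg$. Let $J$ be the part of this run in $[s,t]$, and let $F$ be the event that it is ended by a block firing at a round at most $t$. Let $X$ be the maximum of $h(J')$ over intervals $J'\subseteq J$, including the empty one. Then
$$A\Pr[F]\le\E V_a(h,J),\qquad \E X\le2A,\qquad \Pr[X>5AL]\le T^{-3}.$$
Moreover, $X>a$ whenever $F$ occurs.
\end{lemma}
\begin{proof}
List the blocks in $[s,t]$ by right endpoint, shorter blocks first. Each block on the list succeeds, meaning that it is marked and its firing coin comes up, independently with probability $e(B)/A$. The first success ends the run. Let $Z$ be the sum of $e(B)$ up to and including the first success, or over the whole list if there is none. Then
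$$\E Z=\sum_Be(B)\Pr[\text{no success before }B]=A\Pr[F].$$
At most $L$ non-singleton blocks end in any round, so $Z\le\sum_{B\subseteq J}e(B)\le Z+aL$. By \eqref{e:sandwich}, $Z\le V_a(h,J)$ and $X\le Z+3aL\le Z+A$. This proves the first two claims.

If $Z>a+3AL$, then a fixed initial part of the list, of total mass more than $3AL$, contains no success. This has probability at most $e^{-3L}\le T^{-3}$. Finally, a firing block has $e(B)>0$, and hence $h(B)>a$.
\end{proof}

\begin{lemma}\label{l:relay}
On a segment $J$ with sign $u$, the expected regret of the relay to $u$ is at most $4V_a(-ug,J)+Qa$. If the segment is free, it is at most $4V_a(-ug,J)$.
\end{lemma}
\begin{proof}
Call a run good if its sign is $u$, and bad otherwise. Regret arises only in bad runs, where it equals $2h_t$ in round $t$.

Let $N$ count the good runs that start in $J$ and are ended by a firing in $J$. Apply Lemma~\ref{l:run} with $t=\max J$ and sum over the starting rounds. Runs are disjoint, so $A\,\E N\le V_a(-ug,J)$.

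Good and bad runs alternate. Hence at most $N+1$ bad runs start in $J$, and at most $N$ if the segment is free. Each contributes regret at most $2\E X\le 4A$, in expectation conditioned on its start. This proves the claim for a free segment.

In general there may also be one run that started before $J$. By a union bound over its starting round, it contributes at most $10AL+2T\cdot T^{-2}$ in expectation. The extra terms sum to at most $4A+10AL+2\le16AL=Qa$.
\end{proof}

Write $W_i=W_I(a_i)$, and let $G_i$ be the expected gain on $I$ in mode $i$. Summing Lemma~\ref{l:prod} over the segments of an optimal plan gives $G_0\ge W_1-1/T$.

For $i\ge1$, take a plan that attains $W_{i+1}$. Let $D$ be the sum of $V_{a_i}(-ug,J)$ over its segments $J$ with signs $u$. Since $a_{i+1}=Qa_i$, Lemma~\ref{l:relay} gives
$$G_i\ge W_{i+1}-4D.$$
Now negate the plan on the intervals that attain $D$. Each such interval $J'$ adds $-2ug(J')$ to the gain and creates at most two more charged segments. Therefore $W_i\ge W_{i+1}+2D$, and
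$$G_i\ge3W_{i+1}-2W_i.$$
The weights satisfy $\pi_0=2\pi_1$, $\,3\pi_i=2\pi_{i+1}$ for $1\le i<\Lambda$, and $3\pi_\Lambda=1$. So the sum telescopes, and $\sum_i\pi_iG_i\ge W_{\Lambda+1}-1/T$. \qed

\section{Attaining Any Adaptive Regret Bound}\label{s:many}

We now stack $K$ levels with integer scales $\sigma_1<\dots<\sigma_K\le T$, where $\sigma_{k+1}\ge L\chi\sigma_k$. In particular $K\le L$. Each level uses the output of the next slower level as its default.

\begin{algorithm}[ht]
\caption{Stacked relays, for one coordinate}\label{a:stack}
\begin{algorithmic}[1]
\STATE Draw a mode for each level independently from $\pi$. Call level $k$ \emph{forced} if some level $j>k$ drew mode $0$. Forced levels use mode $0$.
\STATE Cut time into \emph{periods} of length $\sigma_k^2$ for level $k$. Let $y^{K+1}_t=1$ for all $t$.
\FOR{$t=1,\dots,T$}
\FOR{$k=K,\dots,1$}
\STATE Start a new epoch of level $k$ if one of its periods starts at $t$, or if it is not forced and $y_t^{k+1}\ne y_{t-1}^{k+1}$. A new epoch restarts the learner and keeps the mode.
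\STATE Let $y^k_t$ be the output of this learner, run with scale $\sigma_k$ and default $y_t^{k+1}$.
\ENDFOR
\STATE Play $y_t^1$ and pass $g_t$ to all levels.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{t:stack}
In every coordinate, for every interval $I$ and every $k$, Algorithm~\ref{a:stack} has expected regret at most $\psi(\sigma_k+|I|/\sigma_k)$ on $I$. All $d$ coordinates can be run with $(1+O(1/L))\,dK+O(L^9)$ bits.
\end{theorem}

\begin{proof}
Fix $I$ of length $n$, a level $k$ and a comparator sign $u$. When analyzing a level we condition on all randomness of the slower levels. This fixes its default, its epochs, and whether it is forced.

\paragraph{Faster levels do little harm.}
The epochs of a level $j$ cut $I$ into pieces, and every piece but the first is a prefix of its epoch. On each piece apply Theorem~\ref{t:one} with the one-segment plan that follows the default, or Lemma~\ref{l:prod} if the level is forced. This gives
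\begin{equation}\label{e:safe}
\E\sum_{t\in I}(y_t^{j+1}-y_t^j)g_t\le\chi\sigma_j+1.
\end{equation}

\paragraph{Level $k$ has small regret.}
If level $k$ is forced, at most $2+n/\sigma_k^2$ of its epochs meet $I$. Its regret is then at most $\chi(2\sigma_k+n/\sigma_k)$ by Lemma~\ref{l:prod}.

Otherwise all slower levels are relays, and we must pay for the restarts they cause. Let $N$ be the largest number of disjoint intervals $J\subseteq I$ with $-ug(J)\ge\sigma_{k+1}$, with $N=0$ if $k=K$. Put $U=2+N+n/\sigma_k^2$.

Suppose that $y^j$ changes to $-u$, where $j>k$. Then $y^{j+1}$ also changes to $-u$, or a period of level $j$ starts, or the relay of level $j$ has fired. Inside $I$, at most $1+n/\sigma_k^2$ periods of level $j$ start. A run of sign $u$ that ends by firing contains an interval with $-ug(J)>\sigma_j\ge\sigma_{k+1}$, by the last claim of Lemma~\ref{l:run}. So at most $N+1$ such runs end in $I$.

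Following each change up the levels, we see that $y^{k+1}$ changes to $-u$ at most $(K-1)U$ times in $I$. It therefore changes at most $2(K-1)U+1$ times in all. Consequently at most $3+n/\sigma_k^2+2(K-1)U$ epochs of level $k$ meet $I$.

Consider playing $-u$ on the $N$ intervals above and $u$ elsewhere. This gains at least $ug(I)+2N\sigma_{k+1}$. Cutting it at the epoch boundaries yields plans with at most $2KU$ segments in total. By Theorem~\ref{t:one}, the expected regret of $y^k$ to $u$ is at most
$$2KU\chi\sigma_k+1-2N\sigma_{k+1}\ \le\ 2K\chi(2\sigma_k+n/\sigma_k)+1,$$
where we used $\sigma_{k+1}\ge K\chi\sigma_k$. Adding \eqref{e:safe} for all $j<k$ gives a total of at most $6K\chi(\sigma_k+n/\sigma_k)$.

\paragraph{Memory.}
The analysis uses only the distribution of each single coordinate, so we may correlate the coordinates. For each level and block, draw a fresh uniform residue modulo $q$, and mark the block in the coordinates with that residue. At most $KL\lceil d/q\rceil$ marked blocks are in progress at any time. Each takes $O(L^2)$ bits, including a flag that records whether it has been unmarked. This is $O(dK/L+L^4)$ bits.

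Next, label the residues modulo $3^\Lambda$ by modes, in the proportions $\pi$. Each level stores an independent uniform shift, and gives coordinate $i$ the label of $i$ plus the shift. At most $d/L^3+2^\Lambda$ coordinates draw mode $0$ at a given level, and $2^\Lambda=O(L^6)$. Including forced levels, there are at most $K^2(d/L^3+2^\Lambda)$ copies of Prod. They take $O(dK/L+L^9)$ bits.

The stored residues and shifts determine which coordinate owns each record. All that remains is one sign per coordinate and level.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}(ii)]
Take a set $\Sigma$ that attains $\kappa(R)$, and round its points up to integers. Scan them in increasing order. Keep the first, and keep each later point if it is at least $L\chi$ times the last point kept. Run Algorithm~\ref{a:stack} with these scales.

If $R(n)<n$, some $\sigma\in\Sigma$ lies in $[n/R(n),R(n)]$, and some kept scale lies in $[\sigma/(L\chi),2\sigma]$. The regret on intervals of length $n$ is then at most $\psi(2+L\chi)R(n)\le\Xi R(n)$. If $R(n)\ge n$, the trivial bound $2n$ suffices.
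\end{proof}

\section{Limits of Memory-Bounded Algorithms}\label{s:lower}

We prove Theorem~\ref{t:main}(i). The adversary hides a random vertex at each time scale and tests the player on it repeatedly. A single test is too short to learn the vertex. Between tests, the adversary runs the whole construction for the faster scales. The gain available there is too small to pay for a failed test, so the player must carry every vertex through all the faster scales.

\paragraph{Parameters.}
Let $\lambda=8/\delta^2$ and $K=\kappa(\lambda R)$. For a finite family of closed intervals, the least size of a piercing set equals the largest size of a disjoint subfamily. So there are lengths $n_1,\dots,n_K\le T$ such that, with $R_k=R(n_k)$ and $s_k=n_k/R_k$,
$$s_k>\lambda,\qquad s_k>\lambda^2R_{k-1}\quad(k\ge2).$$
Also $s_k^2\le n_k\le R_k^2$, because $R(n)\ge\sqrt n$. Define
$$\beta_k=\frac4{\delta s_k},\qquad w_k=\Big\lfloor\frac\delta{\beta_k^2}\Big\rfloor,\qquad m_k=\Big\lfloor\frac{n_k}{2w_k}\Big\rfloor.$$
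Then $\beta_k<1$ and $1<\delta/\beta_k^2=\delta^3s_k^2/16\le n_k/16$. Hence $w_k\ge\delta^3s_k^2/32$ and $n_k/4\le m_kw_k\le n_k/2$. With $n_0=R_0=0$, it follows that
\begin{equation}\label{e:params}
\frac{R_k}\delta\le m_kw_k\beta_k\le\frac{2R_k}\delta,\qquad n_{k-1}\le w_k,\qquad \frac{4R_{k-1}}\delta\le\delta w_k\beta_k .
\end{equation}

\paragraph{The input.}
A $0$-phase is empty. A \emph{$k$-phase} draws a fresh uniform secret $v\in\{\pm1\}^d$ and repeats the following $m_k$ times:
\begin{enumerate}
\item run a fresh $(k-1)$-phase;
\item run a \emph{test} of $w_k$ rounds, in which all entries of the $g_t$ are independent signs given $v$, with $\E[g_t\mid v]=\beta_kv$.
\end{enumerate}
This takes $m_k(n_{k-1}+w_k)\le n_k$ rounds. We pad the phase with zero vectors to length exactly $n_k$. The input is one $K$-phase, padded to length $T$.

Let $\Gamma_k$ be the sum of the biases $\beta_j$ over all test rounds inside a $k$-phase, including those of nested phases. Thus $\Gamma_0=0$ and $\Gamma_k=m_k(w_k\beta_k+\Gamma_{k-1})$. Induction with \eqref{e:params} gives
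\begin{equation}\label{e:gamma}
\Gamma_{k-1}\le\delta w_k\beta_k,\qquad \Gamma_k\le4R_k/\delta .
\end{equation}

Fix an $S$-bit algorithm that meets the bound $R$. All entropies and mutual informations $\mathsf I$ below are in bits and are conditioned on the tape $\omega$.

\begin{lemma}\label{l:know}
Fix a $k$-phase with secret $v$. The average of $\mathsf I(v;M_\tau)$ over the first rounds $\tau$ of its $m_k$ tests is at least $(1-H(\delta)-\delta)d$.
\end{lemma}
\begin{proof}
For a round $t$ in one of these tests, let $p_t=\frac12(1-\frac1d\E\langle v,x_t\rangle)$. Let $p$ be the average of the $p_t$. The expected regret to $v$ in round $t$ is $2\beta_kp_t$.

In a nested $(k-1)$-phase, the expected gain of $v$ is zero by independence. The expected gain of the player there is at most $\Gamma_{k-1}$, even if she knows all the secrets. The $k$-phase is an interval of length $n_k$, so by \eqref{e:gamma},
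$$R_k\ge m_k(2pw_k\beta_k-\Gamma_{k-1})\ge(2p-\delta)\,m_kw_k\beta_k.$$
By \eqref{e:params}, $p\le\delta$.

Let $t$ belong to the test that starts at $\tau$. Rounding $x_t$ to a vertex without bias gives a guess for $v$ that is wrong in an expected fraction $p_t$ of the coordinates. Fano's inequality in each coordinate and the concavity of $H$ give
$$\mathsf I(v;M_\tau,g_\tau,\dots,g_{t-1})\ge(1-H(p_t))d.$$
Each entry of the test has entropy at most $1$. Given $v$ and the past, it has entropy $H(\frac{1+\beta_k}2)\ge1-\beta_k^2$. Hence
$$\mathsf I(v;g_\tau,\dots,g_{t-1}\mid M_\tau)\le w_kd\beta_k^2\le\delta d,$$
and $\mathsf I(v;M_\tau)\ge(1-H(p_t)-\delta)d$. Average over $t$, and use concavity and $p\le\delta\le1/2$.
\end{proof}

It remains to show that the information about all $K$ levels is in memory at the same moment. Fix indices $i_k\in[m_k]$ for $k=1,\dots,K$. They select nested phases $E_K\supset\dots\supset E_1$, where $E_{k-1}$ is the $i_k$-th sub-phase of $E_k$. Let $v_k$ be the secret of $E_k$, and let $\tau_k$ be the first round of its $i_k$-th test. For $k\ge2$ this test directly follows $E_{k-1}$, so $\tau_1<\dots<\tau_K$.

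The rounds in $[\tau_1,\tau_k)$ lie in $E_{k-1}$. Their inputs are determined by $v_{<k}=(v_1,\dots,v_{k-1})$, the secrets of phases that start after $\tau_1$, and the noise in these rounds. The last two are independent of $(M_{\tau_1},v_1,\dots,v_K,\omega)$. So, given $v_{<k}$ and $\omega$, the sequence $v_k\to M_{\tau_1}\to M_{\tau_k}$ is a Markov chain. Therefore
$$S\ \ge\ \sum_{k=1}^K\mathsf I(v_k;M_{\tau_1}\mid v_{<k})\ \ge\ \sum_{k=1}^K\mathsf I(v_k;M_{\tau_k}\mid v_{<k})\ \ge\ \sum_{k=1}^K\mathsf I(v_k;M_{\tau_k}).$$
The three steps use the chain rule, data processing, and the independence of the secrets. Averaging over the indices and applying Lemma~\ref{l:know} gives $S\ge(1-H(\delta)-\delta)\,dK$. \qed

\section{Dynamic Regret with One Bit per Coordinate}\label{s:dyn}

We prove Theorem~\ref{t:dyn}. Almost all coordinates use one common scale, which decreases when the input is seen to oscillate. A few random coordinates run a learner with all scales. Their profit from the same oscillations pays for the decrease.

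\paragraph{Two learners.}
The \emph{small learner} at scale $\sigma$ is Algorithm~\ref{a:stack} with $K=1$. The \emph{full learner} is Algorithm~\ref{a:stack} with all powers of two up to $T$ as scales and with every level forced. It uses $O(L^2)$ bits. The forced case of the proof of Theorem~\ref{t:stack} needs no separation of scales, and bounds its regret on an interval of length $n$ by
$$16L\sigma_k(2+n/\sigma_k^2)+\sum_{j<k}(16L\sigma_j+1)$$
for every $k$. Together with the trivial bound $2n$, this shows that its regret is at most $\psi(\sigma+n/\sigma)$ for every real $\sigma>0$.

\paragraph{Measuring oscillation.}
In a given coordinate, an interval is a \emph{$b$-cycle} if it has sub-intervals $J,J'$ with $g(J)\ge b$ and $g(J')\le-b$. Let $N_b(I)$ be the largest number of disjoint $b$-cycles in $I$. It can be computed greedily in one pass with $O(L)$ bits.

\begin{lemma}\label{l:simplify}
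A sign sequence on $I$ with $s$ switches can be replaced by one with at most $2N_b(I)$ switches, losing at most $2bs$ in gain.
\end{lemma}
\begin{proof}
While the sequence is not constant and some maximal constant segment gains less than $b$, negate that segment. This loses less than $2b$ and removes a switch. At the end, any two adjacent segments form a $b$-cycle, so there are at most $2N_b(I)+1$ segments.
\end{proof}

Let $b$ range over the powers of two that are at most $\sqrt T$. Let $\bar N_b(t)$ be the average of $N_b([1,t])$ over coordinates. For a block $B$ with halves $B_1,B_2$, the increment $N_b(B)-N_b(B_1)-N_b(B_2)$ is $0$ or $1$. For each such block, draw a fresh residue modulo $q$ and compute the increments in the coordinates with that residue. When the block ends, add $q/d$ times their sum to a counter. Let $\hat N_b(t)$ be the value of this counter after round $t$.

The counter is a sum of independent terms in $[0,q]$. Its mean lies in $[\bar N_b(t)-L,\bar N_b(t)]$, because the increments telescope on the maximal blocks of $[1,t]$. Put $\eta=8\psi^2+4q\psi$, which is much larger than $qL$. By the Chernoff bound, with probability at least $1-1/T$,
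\begin{equation}\label{e:good}
\bar N_b(t)/2-\eta/2\ \le\ \hat N_b(t)\ \le\ 2\bar N_b(t)+\eta/2\qquad\text{for all $b$ and $t$}.
\end{equation}

\begin{algorithm}[ht]
\caption{Dynamic regret with unknown path length}
\begin{algorithmic}[1]
\STATE Draw a uniform residue modulo $q$. Coordinates with this residue run the full learner.
\FOR{$t=1,\dots,T$}
\STATE Let $\sigma(t)$ be the smallest $b$ with $\hat N_b(t-1)\ge\eta T/b^2$, or the largest $b$ if there is none.
\STATE All other coordinates run the small learner at scale $\sigma(t)$, restarted whenever $\sigma(t)$ changes.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{t:dyn}]
The counters, the increments in progress and the full learners take $O(L^3\lceil d/q\rceil+L\log(dT))$ bits. With Theorem~\ref{t:stack}, this gives the memory bound.

In each coordinate, round the comparator to signs using one threshold drawn uniformly from $[-1,1]$. This preserves its expected gain. The average number $\bar s$ of switches per coordinate has mean $P/2$. Let $b^*$ be the largest power of two that is at most $\max\{1,\sqrt{T/(1+P)}\}$, and put
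$$Y=b^*(1+\bar s)+T/b^*.$$
Since $P\le2T$, we have $\E Y=O(\sqrt{T(1+P)})$.

Fix the rounded comparator and the counters, and assume \eqref{e:good}. Its failure adds at most $2$ to the expected regret. The scale $\sigma(t)$ is non-increasing, so it cuts time into at most $L$ stages. These are independent of the learners' randomness. Let $b_0=\sigma(T)$. We bound the average regret of each learner as if it ran in all coordinates.

\emph{The small learner.} Consider a stage with scale $\sigma>b^*$ that ends at round $t$. For each $b<\sigma$, the threshold was not reached by round $t-1$, so \eqref{e:good} gives $\bar N_b(t)\le4\eta T/b^2$. Apply Lemma~\ref{l:simplify} on this stage with $b=b^*,2b^*,\dots,\sigma/2$ in turn. On average over coordinates, the comparator loses at most
$$2b^*\bar s+\sum_{b\ge b^*}8b\cdot\frac{4\eta T}{b^2}=O(\eta Y),$$
and is left with at most $32\eta T/\sigma^2$ switches. Apply Theorem~\ref{t:stack} to each remaining segment. Since $\sigma\le T/\sigma\le Y$, the regret in this stage is $O(\psi\eta Y)$.

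A stage of length $n$ with $\sigma\le b^*$ has regret at most $\psi(b^*(1+\bar s)+n/b_0)$, directly by Theorem~\ref{t:stack}. So the total regret of the small learner is at most
\begin{equation}\label{e:small}
O(L\psi\eta Y)+\psi T/b_0 .
\end{equation}

\emph{The full learner.} Its regret is at most $\psi Y$, by its guarantee with $\sigma=b^*$. If $b_0\ge b^*$, then $T/b_0\le Y$ and we are done.

Otherwise the threshold for $b_0$ was reached, and \eqref{e:good} gives $\bar N_{b_0}(T)\ge\eta T/(4b_0^2)$. In a coordinate with $s$ switches, there are $r\ge N_{b_0}([T])-s$ disjoint $b_0$-cycles on which the comparator is constant. Each contains an interval on which the comparator gains at most $-b_0$. Negating it on these intervals adds at least $2b_0r$ to its gain and leaves at most $s+1+2r$ segments.

Use the guarantee of the full learner with $\sigma=b_0/(2\psi)$ on each segment. Its regret to the comparator before negation is at most
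$$\frac{b_0}2(s+1+2r)+\frac{2\psi^2T}{b_0}-2b_0r\ \le\ 2b_0(s+1)+\frac{2\psi^2T}{b_0}-b_0N_{b_0}([T]).$$
The average over coordinates is at most $2Y-q\psi T/b_0$, by the choice of $\eta$. Each coordinate runs the full learner with probability $1/q$, so this cancels the last term of \eqref{e:small}.

In both cases the expected dynamic regret is $O(L\psi\eta)\sqrt{T(1+P)}\le\Xi\sqrt{T(1+P)}$.
\end{proof}

\section{Conclusion}

For linear losses on the cube, the memory needed for adaptive regret is governed by one combinatorial quantity: the number of step sizes needed to cover all interval lengths. Each step size costs one bit per coordinate, and no encoding avoids this cost. The doubly logarithmic overhead of \cite{LH22} is therefore inherent in memory, while dynamic regret has no such overhead.

Two questions remain about the upper bounds. Can $\Xi$ be made polylogarithmic with the same leading constant? And is the same memory enough for high-probability bounds? Our mixture cancels gains against losses across modes, so it gives bounds only in expectation.

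\appendix

\section{Proof of Lemma \ref{l:prod}}

There are three experts, with predictions $\xi_t(1)=1$, $\xi_t(2)=-1$ and $\xi_t(3)=y_t$. Let $\alpha=1/(4\sigma)$ and $\gamma=2^{-4L}\le T^{-4}$. Start from the weights $(\gamma,\gamma,1-2\gamma)$. Given weights $p_t$, play $x_t=\sum_ip_t(i)\xi_t(i)$ and form the probability vector
$$p'(i)=p_t(i)\,\frac{1+\alpha(\xi_t(i)-y_t)g_t}{1+\alpha(x_t-y_t)g_t}.$$
Round each number $(1-4\gamma)p'(i)+\gamma$ up to a multiple of $\gamma^2$. The results sum to at most $1-\gamma+3\gamma^2\le1$. Add the remainder to the third weight to obtain $p_{t+1}$. The weights take $O(L)$ bits and are all at least $\gamma$.

We have $v-v^2\le\ln(1+v)\le v$ for $|v|\le1/2$, and $\ln(1-4\gamma)\ge-8\gamma$. Hence
$$\ln\frac{p_{t+1}(i)}{p_t(i)}\ \ge\ \alpha(\xi_t(i)-x_t)g_t-\alpha^2(\xi_t(i)-y_t)^2-8\gamma .$$
Summing over an interval $I$ that starts at $s$ gives
$$\sum_{t\in I}(\xi_t(i)-x_t)g_t\ \le\ 4\sigma\Big(\ln\frac1{p_s(i)}+8\gamma T\Big)+\frac1{4\sigma}\sum_{t\in I}(\xi_t(i)-y_t)^2 .$$
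Since $|I|\le\sigma^2$, this is at most $4\sigma(4L\ln2+8\gamma T)+\sigma\le16L\sigma$. For $i=3$ and a prefix, the last sum vanishes and $p_s(3)=1-2\gamma$. The bound is then at most $48\sigma\gamma T\le1/T$. \qed

\section{Proof of Corollary \ref{c:rates}}

We compute $\kappa$ and apply Theorem~\ref{t:main}. For the lower bounds in (a)--(c), we let $T\to\infty$ with $\delta$ fixed and then let $\delta\to0$.

\paragraph{(a)} For a constant function $R$ with $\sqrt T\le R<T$, all the intervals contain $R$. So $\kappa(R)=1$.

\paragraph{(b)} Let $R(n)=\rho n^{(1+\eps)/2}$ with $1\le\rho\le\exp((\log T)^{o(1)})$, and put $c_n=\ln(\frac12\ln n+\frac1\eps\ln\rho)$. The increasing map $\sigma\mapsto\ln(\ln\sigma+\frac1\eps\ln\rho)$ sends $[n/R(n),R(n)]$ to
$$[\,c_n+\ln(1-\eps),\ c_n+\ln(1+\eps)\,].$$
All these intervals have length $\ln\frac{1+\eps}{1-\eps}$. The relevant lengths are $\rho^{2/(1-\eps)}<n\le T$. For these, the $c_n$ span a range of length $(1+o(1))\ln\ln T$, and $c_{n+1}-c_n\to0$ as $n\to\infty$, uniformly in $\rho$. Equally spaced points give an upper bound on $\kappa$, and a greedy disjoint family gives a matching lower bound. Thus $\kappa(R)=(1+o(1))\ln\ln T/\ln\frac{1+\eps}{1-\eps}$. This applies to both $\rho/\Xi$ and $8\rho/\delta^2$.

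\paragraph{(c) and (d)} For $R(n)=\rho\sqrt n$ with $\rho\ge1$, the intervals are $[\sqrt n/\rho,\rho\sqrt n]$ for $\rho^2<n\le T$. If $\rho^{4k+2}\ge T$, the points $\rho^2,\rho^4,\dots,\rho^{2k}$ meet all of them, so $\kappa\le k$. If $(2\rho)^{4k+2}\le T$, the lengths $\lfloor(2\rho)^{4j-2}\rfloor$ for $j=1,\dots,k+1$ give disjoint intervals, so $\kappa\ge k+1$.

Hence $\kappa=(1+o(1))\ln T/(4\ln\rho)$ whenever $\rho\to\infty$ and $\rho=T^{o(1)}$. This proves (c).

For (d), Theorem~\ref{t:main}(ii) attains $\rho=\Xi\,T^{1/(4k+2)}$ with $(k+o(1))d$ bits. Conversely, choose $\delta$ with $(k+1)(1-H(\delta)-\delta)>c$. By Theorem~\ref{t:main}(i), an algorithm with $cd$ bits must have $\rho>\frac{\delta^2}{16}T^{1/(4k+2)}$. \qed

\end{document}
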